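# Dual Robustness with Finitely Many Continuous Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep reinforcement learning for constrained zero-sum Markov games replaces the worst-case disturbance by adversary networks. The dually robust actor-critic of Li et al. uses two, one for safety and one for performance. We ask how many are needed. For deterministic continuous adversaries, state dimension $n$ and control dimension $m$, the worst-case answer is exactly $n+m+1$. One ensemble of this size recovers, to any accuracy, the maximal robust invariant set, the optimal return inside it and the optimal safety value outside it. The adversaries need only observe the state if the game is convex in the control, and no convexity is needed if they also observe the control. Conversely, there is a convex game with a scalar disturbance in which no state is safe, yet every ensemble of $n+m$ continuous adversaries certifies the same box of states as safe. For the safety of linear systems with additive disturbances, the sharp number is $n+1$. The main tool is a Helly theorem whose witnesses depend continuously on a parameter.

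## 1 Introduction

A controller learned by reinforcement learning (RL) is only as robust as the disturbances it is trained against. On continuous spaces the worst disturbance cannot be found by enumeration, so it is usually supplied by a neural network. Once the controller has adapted to that network, the critics describe the game against the network. Whether they also describe the original game depends on what the network can represent.

In safe RL, Fisac et al. introduce a discounted Bellman equation for Hamilton-Jacobi safety values [2]. Hsu et al. train a safety policy together with a disturbance policy [3], and Wang et al. prove local convergence for a scheme of this type [4]. Li et al. combine safety and performance in a twofold objective [1]. Their dually robust actor-critic (DRAC) has one performance adversary and one safety adversary. The latter is a deterministic network of the state, a choice motivated by an analysis on finite spaces.

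In robust RL, Pinto et al. train against one adversary [5], and Vinitsky et al. against a population [6]. Dong et al. approximate the worst case by an $\varepsilon$-net of adversaries [7]. Kim and Sreenath obtain an error of order $k^{-1/2}$ for ensembles of size $k$ [8]. In both guarantees the ensemble grows with the required accuracy.

However, a single network can fail regardless of its capacity. Consider $x'=2x+u+a$ with $|u|\le1$, $|a|\le2$ and the constraint $|x|\le1$. Playing $a=2$ for $x\ge0$ and $a=-2$ otherwise gives $|x'|\ge2|x|+1$, so no state is safe. Now let $a=\mu(x)$ be continuous. The function $x+\mu(x)$ is at most $1$ at $x=-1$ and at least $-1$ at $x=1$. It therefore takes a value in $[-1,1]$ at some $x\in[-1,1]$, and the control $u=-x-\mu(x)$ holds that state forever.

This weakness of one continuous adversary is classical. Barabanova and Subbotin found it in linear differential games [9]; see also [10], and [11] for continuous decision rules in static games. Two other classical results suggest a remedy. At a fixed state of a convex game, Helly's theorem reduces the disturbance set to $m+1$ points, as in Bohnenblust, Karlin and Shapley [12]. Local choices can then be joined using covers with $n+1$ colors [13]. This leads to $(n+1)(m+1)$ adversaries.

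We show that the two dimensions add instead of multiplying, and that the sum is optimal. There are three contributions.

- We prove a continuous Helly theorem: for convex sets in $\mathbb R^m$ that depend on a parameter in $\mathbb R^n$, emptiness of the intersection has $n+m+1$ continuous witnesses (Theorem 1). We are not aware of an earlier statement of this result.
- We show that one ensemble of this size recovers the whole twofold objective (Theorem 2). The size does not depend on the accuracy, the discount factor or the disturbance dimension.
- We show that safety alone, or performance alone, can already require $n+m+1$ adversaries (Theorem 3). Hence serving both purposes does not increase the worst-case count. For the safety of linear systems with additive disturbances, the count is $n+1$ (Theorem 4).

The exact worst-case numbers, for all $n,m\ge1$, are as follows.

| Adversary input | Games | Arbitrary maps | Continuous maps |
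|---|---|---|---|
| state | control-convex | $m+1$ | $n+m+1$ |
| state and control | all | $1$ | $n+m+1$ |
| state | all | unbounded | unbounded |

## 2 Background

### 2.1 Constrained Zero-sum Markov Games

A game is a tuple $(\mathcal X,\mathcal U,\mathcal A,f,r,h,\gamma)$ with $\gamma\in(0,1)$. The state space $\mathcal X\subseteq\mathbb R^n$ is closed. The control set $\mathcal U\subset\mathbb R^m$ and the disturbance set $\mathcal A\subset\mathbb R^p$ are nonempty, compact and convex. The dynamics $f:\mathcal X\times\mathcal U\times\mathcal A\to\mathcal X$, the reward $r$ and the constraint function $h$ are continuous. We abbreviate $f(x,u,a)$ by $x'$ and $r(x,u,a)$ by $r$.

We assume that every set $\{h\ge c\}$ is compact, and write $S_h=\{h\ge0\}$. We also assume that $r\le R$ for a constant $R$. After adding a constant to $r$, we may assume that $r\ge0$ whenever $x\in S_h$.

A strategy $\pi$ chooses $u_t$ as a function of the history. The disturbance $a_t$ is chosen afterwards, as in the max-min Bellman operators of [1]. A trajectory $\tau$ is *safe* if it stays in $S_h$, and its payoff is

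$$G(\tau)=\begin{cases}\sum_{t\ge0}\gamma^t r(x_t,u_t,a_t)&\text{if }\tau\text{ is safe},\\ \inf_{t\ge0}h(x_t)&\text{otherwise}.\end{cases}$$

Thus $G\ge0$ exactly on safe trajectories. A strategy is safe from $x$ if all its trajectories from $x$ are safe. The maximal robust invariant set $S_{\rm r}^*$ consists of the states that have a safe strategy. Define

$$V_h^*(x)=\sup_\pi\inf_\tau\inf_t h(x_t),\qquad J^*(x)=\sup_\pi\inf_\tau G(\tau),$$

where $\tau$ ranges over the trajectories of $\pi$ from $x$, and the value $-\infty$ is allowed. Inside $S_{\rm r}^*$, the function $J^*$ is the best worst-case return of a safe strategy. Outside it, $J^*=V_h^*$. This is the twofold objective of [1] on continuous spaces.

### 2.2 Topological Tools

A nonempty space is *$c$-connected* if every continuous map into it from a sphere of dimension at most $c$ extends to the ball. In particular, $(-1)$-connected means nonempty. We use two standard results.

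*Gluing lemma* [14, Lemma 10.3]. Let $c\ge0$. If two subcomplexes of a simplicial complex are $c$-connected and their intersection is $(c-1)$-connected, then their union is $c$-connected.

*Kakutani's theorem* [15]. A set-valued map of a nonempty compact convex subset of $\mathbb R^N$ into itself, with closed graph and nonempty convex values, has a fixed point.

## 3 Adversary Ensembles for Constrained Zero-sum Markov Games

### 3.1 Problem Formulation

**Definition 1 (ensembles).** An ensemble of size $k$ is a tuple $M=(\mu_1,\dots,\mu_k)$ of maps $\mathcal X\times\mathcal U\to\mathcal A$. It is *state-feedback* if the maps do not depend on $u$. In the game against $M$, the disturbance at each step is any of $\mu_1(x_t,u_t),\dots,\mu_k(x_t,u_t)$. The counterparts of $S_{\rm r}^*$ and $J^*$ in this game are denoted by $S_{\rm r}^M$ and $J^M$.

This corresponds to a critic whose target takes the minimum over $k$ adversary outputs. The safety critic of DRAC has $k=1$. Restricting the disturbance can only help the controller, so $S_{\rm r}^*\subseteq S_{\rm r}^M$ and $J^*\le J^M$.

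**Definition 2 (recovery).** A class of ensembles *recovers* the game if it contains a sequence $M_j$ such that

1. $J^{M_j}(x)\to J^*(x)$ for every $x\in\mathcal X$;
2. every open set containing $S_{\rm r}^*$ contains $S_{\rm r}^{M_j}$ for all large $j$.

Since $J^*$ may be discontinuous, we work with finite-horizon approximations. For $\lambda\ge0$, let $H_0=h$, $W_{\lambda,0}=R/(1-\gamma)$ and

$$\begin{aligned}H_{t+1}(x)&=\min\Big\{h(x),\ \max_u\min_a H_t(x')\Big\},\\ W_{\lambda,t+1}(x)&=\lambda\min\{h(x),0\}+\max_u\min_a\{r+\gamma W_{\lambda,t}(x')\}.\end{aligned}$$

By induction, these functions are continuous in $x$ and nonincreasing in $t$ and $\lambda$. Their convergence follows from a standard compactness argument; compare [16].

**Proposition 1.** We have $H_j\downarrow V_h^*$ on $\mathcal X$ and $S_{\rm r}^*=\{V_h^*\ge0\}$. Moreover, $W_{j,j}\downarrow J^*$ on $S_{\rm r}^*$.

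*Proof.* Let $H=\inf_jH_j$. By choosing minimizing disturbances, the adversary forces $\min_{t\le j}h(x_t)\le H_j(x_0)$. Hence $V_h^*\le H$.

For each $x$, the sets $\{u:\min_aH_j(x')\ge H(x)\}$ are nonempty, compact and nested. A control in their intersection satisfies $H(x')\ge H(x)$ for all $a$. Using such controls keeps $h(x_t)\ge H(x_t)\ge H(x_0)$. This proves the first two claims.

Let $W=\inf_jW_{j,j}$. The penalty vanishes along the trajectories of a safe strategy, so minimizing disturbances hold its return to at most $W_{j,j}(x_0)$. Hence $0\le J^*\le W$ on $S_{\rm r}^*$.

Conversely, the sets $\{u:\min_a\{r+\gamma W_{j,j}(x')\}\ge W(x)\}$ are compact and nested. They are nonempty because $W_{j,j+1}\ge W$. Some control therefore satisfies $r+\gamma W(x')\ge W(x)$ for all $a$. From $x_0\in S_{\rm r}^*$, these controls keep $W$ finite. They are safe because $W=-\infty$ outside $S_h$. Summing the inequalities and using $W\le R/(1-\gamma)$ shows that their return is at least $W(x_0)$. ∎

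**Definition 3 (convexity).**

1. A game is *control-convex* if $u\mapsto H_t(x')$ and $u\mapsto r+\gamma W_{\lambda,t}(x')$ are quasi-concave for all $x,a,t,\lambda$.
2. A game is *convex* if $\mathcal X$ is a finite disjoint union of closed convex sets, called modes, and on each mode, for every fixed $a$, the map $f$ is affine in $(x,u)$ and the functions $r,h$ are concave in $(x,u)$.

Convex games include periodic linear systems whose coefficients depend nonlinearly on the disturbance.

**Proposition 2.** In a convex game, $H_t$ and $W_{\lambda,t}$ are concave on each mode. In particular, the game is control-convex.

*Proof.* The product of a mode with $\mathcal U\times\mathcal A$ is connected, so $f$ maps it into a single mode. Concavity is preserved by affine substitution, nonnegative combinations, minima and partial maximization over $\mathcal U$. The claim follows by induction. ∎

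### 3.2 Continuous Helly Theorem

As the state moves, an adversary may have to travel from one harmful disturbance to another through harmless ones. The other adversaries must cover for it during the transfer. The next proposition measures the room available for such transfers. It is a version of a theorem of Kozlov on anchored configurations in trees [17], and is closely related to the connectivity of deleted products in [18]. We include a proof of the form we need.

**Proposition 3 (anchored configurations).** Let $\mathcal A_0$ be a convex polytope and let $S\subseteq\mathcal A_0$ satisfy $|S|\le k$. Then

$$D_k(S)=\big\{(b_1,\dots,b_k)\in\mathcal A_0^k: S\subseteq\{b_1,\dots,b_k\}\big\}$$

is $(k-|S|-1)$-connected.

*Proof.* We use induction on $k$. The set is convex if $S=\emptyset$ and nonempty if $|S|=k$. Otherwise put $c=k-|S|-1\ge0$ and

$$Y=D_{k-1}(S)\times\mathcal A_0,\qquad Y_s=Y\cup\big(D_{k-1}(S\setminus\{s\})\times\{s\}\big),\quad s\in S.$$

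Then $D_k(S)=\bigcup_sY_s$, and $Y_s\cap Y_{s'}=Y$ for $s\ne s'$. By induction, $Y$ is $(c-1)$-connected. Moving the last coordinate linearly to $s$ is a deformation retraction of $Y_s$ onto $D_{k-1}(S\setminus\{s\})\times\{s\}$. Hence $Y_s$ is $c$-connected. All these sets are finite unions of polytopes, so they are subcomplexes of a common triangulation. Add the sets $Y_s$ one at a time and apply the gluing lemma. ∎

We use this to follow the solutions of a parametric linear program.

**Proposition 4 (tracking optimal supports).** Let $I$ be finite and let $a_s\in\mathcal A$ for $s\in I$. Let $P$ be the nonempty set of nonnegative solutions $w\in\mathbb R^I$ of a system of $e$ linear equations. Let $Z\subset\mathbb R^n$ be a box and let $c:Z\to(0,\infty)^I$ be continuous and piecewise affine.

For almost every $\xi\in(0,\infty)^I$, there are $k=n+e$ continuous maps $\nu_i:\mathbb R^n\to\mathcal A$ with the following property. If $z\in Z$, $w$ minimizes $\langle c(z)+\xi,\cdot\rangle$ on $P$, and $w_s>0$, then $a_s\in\{\nu_1(z),\dots,\nu_k(z)\}$.

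*Proof.* For a nonempty face $F$ of $P$, let $L_F$ be the space of cost vectors that are constant on $F$. Its codimension is $\dim F$. Extend an affine piece of $c$ to an affine map $\tilde c$ on $\mathbb R^n$. The induced map $\mathbb R^n\to\mathbb R^I/L_F$ is either surjective or has an image of measure zero. Thus, for almost every $\xi$, each of the finitely many sets

$$\{z\in\mathbb R^n:\tilde c(z)+\xi\in L_F\}$$

is empty or an affine space of dimension $n-\dim F$. Fix such a $\xi$.

The costs are positive, so the minimizers form a nonempty bounded face, which is the convex hull of the minimizing vertices. Triangulate $Z$ so that $c$ is affine on each simplex and, for all vertices $v,v'$ of $P$, the sign of $\langle c(z)+\xi,v-v'\rangle$ is constant on each relative interior. The minimizing face is then a fixed face $F_\sigma$ on the relative interior of each simplex $\sigma$. By the choice of $\xi$,

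$$\dim\sigma\le n-\dim F_\sigma.$$

Let $I_\sigma$ be the union of the supports of the points of $F_\sigma$. This face consists of the points of $P$ supported in $I_\sigma$, and one of them is positive on all of $I_\sigma$. Hence $\dim F_\sigma\ge|I_\sigma|-e$. The set $S_\sigma=\{a_s:s\in I_\sigma\}$ therefore satisfies

$$|S_\sigma|\le k-\dim\sigma.$$

Take $\mathcal A_0=\operatorname{conv}\{a_s:s\in I\}$. By Proposition 3, $D_k(S_\sigma)$ is $(\dim\sigma-1)$-connected. If $\sigma'$ is a face of $\sigma$, continuity of the costs gives $F_\sigma\subseteq F_{\sigma'}$, and hence $D_k(S_{\sigma'})\subseteq D_k(S_\sigma)$.

We now construct $\nu:Z\to\mathcal A_0^k$ with $\nu(\sigma)\subseteq D_k(S_\sigma)$ by induction on $\dim\sigma$. At a vertex, choose any point of this nonempty set. For a higher-dimensional simplex, the boundary is already mapped into $D_k(S_\sigma)$, and connectivity provides an extension. Finally, compose $\nu$ with the nearest-point projection of $\mathbb R^n$ onto $Z$. Its components are the required maps. ∎

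**Theorem 1 (continuous Helly theorem).** Let $K\subset\mathbb R^n$ be compact and let $m\ge0$. For $x\in K$ and $a\in\mathcal A$, let $C(x,a)\subseteq\mathcal U$ be convex, possibly empty. Suppose that $\{(x,u):x\in K,\ u\in C(x,a)\}$ is closed for each $a$, and that $\bigcap_aC(x,a)=\emptyset$ for each $x$. Then there are continuous maps $\mu_1,\dots,\mu_{n+m+1}:\mathbb R^n\to\mathcal A$ such that

$$\bigcap_{i=1}^{n+m+1}C(x,\mu_i(x))=\emptyset\qquad\text{for all }x\in K.$$

*Proof.* We may assume $K\ne\emptyset$. Fix $x_0\in K$. By compactness, finitely many sets $C_s=C(x_0,a_s)$, $s=1,\dots,q$, have empty intersection. We first find affine functions $\ell_s$ on $\mathbb R^m$ with

$$\ell_s<0\text{ on }C(x_0,a_s),\qquad\sum_s\ell_s\equiv1.\tag{1}$$

If some $C_s$ is empty, keep only that index and take $\ell_s\equiv1$. Otherwise, strictly separate $C_1\times\dots\times C_q$ from the diagonal of $(\mathbb R^m)^q$. After scaling, this gives vectors $g_s$ with $\sum_sg_s=0$ such that the numbers $d_s=\max_{C_s}\langle g_s,\cdot\rangle$ sum to $-2$. Then $\ell_s=\langle g_s,\cdot\rangle-d_s-1/q$ satisfies (1).

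The set of $x\in K$ for which $\ell_s\ge0$ somewhere on $C(x,a_s)$ is the projection of a compact set. Hence (1) remains true for all $x\in K$ near $x_0$. Compactness of $K$ gives finitely many centers $x_\alpha$, radii $\rho_\alpha>0$ and disjoint index sets $I_\alpha$ with two properties:

- the cubes $\|x-x_\alpha\|_\infty\le\rho_\alpha$ cover $K$;
- the family $(a_s,\ell_s)_{s\in I_\alpha}$ satisfies (1) at every $x\in K$ with $\|x-x_\alpha\|_\infty\le2\rho_\alpha$.

Let $I=\bigcup_\alpha I_\alpha$ and

$$P=\Big\{w\in\mathbb R^I:w\ge0,\ \sum_sw_s\ell_s\equiv1\Big\}.$$

This polyhedron is defined by $m+1$ equations and contains the indicator vector of every $I_\alpha$. Let $\theta$ be the smallest positive coordinate of any of its vertices. Choose $\Gamma>2|I|/\theta$ and put

$$c_s(x)=1+\Gamma\max\{0,\ \|x-x_\alpha\|_\infty/\rho_\alpha-1\},\qquad s\in I_\alpha.$$

Apply Proposition 4 on a box containing $K$, with $\xi\in(0,1)^I$. It gives $n+m+1$ maps $\mu_i$.

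Fix $x\in K$ and let $v$ be a minimizing vertex at $x$. Some indicator vector has cost at most $2|I|$, so $v$ does too. Thus $v_s>0$ implies $c_s(x)<\Gamma$. In that case $x$ lies in the larger cube associated with $s$, and $\ell_s<0$ on $C(x,a_s)$. Moreover, $a_s$ is one of the points $\mu_i(x)$. A point $u\in\bigcap_iC(x,\mu_i(x))$ would therefore give $1=\sum_sv_s\ell_s(u)<0$. ∎

### 3.3 Recovery of the Twofold Objective

We apply Theorem 1 to sets that combine the safety and performance requirements. This lets the same adversaries serve both purposes.

**Theorem 2 (sufficiency of $n+m+1$ adversaries).**

1. Every control-convex game is recovered by continuous state-feedback ensembles of size $n+m+1$.
2. Every game is recovered by continuous ensembles of size $n+m+1$.

In both cases, for every $j\ge1$ there is such an ensemble $M_j$ with

$$\begin{aligned}&S_{\rm r}^*\subseteq S_{\rm r}^{M_j}\subseteq\{H_j>-2/j\},\\ &J^*\le J^{M_j}\le W_{j,j}+1/j&&\text{on }S_{\rm r}^*,\\ &J^*\le J^{M_j}\le\max\{H_j+1/j,\,-j\}&&\text{on }\{H_j\le-2/j\}.\end{aligned}\tag{2}$$

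*Proof.* Fix $j$, put $\eta=1/(2j^2)$, and define the continuous functions

$$\Lambda=\min_{0\le t\le j}(H_t+2t\eta),\qquad\Phi=W_{j,j}+1/j.$$

Then $\Lambda\le h$ and $\Lambda\le H_j+1/j$.

*Step 1: strict inequalities.* Suppose that $\Lambda(x)<h(x)$. The minimum is then attained at some $t\ge1$ with $H_t(x)<h(x)$, so $H_t(x)=\max_u\min_aH_{t-1}(x')$. Since $\Lambda\le H_{t-1}+2(t-1)\eta$, we obtain

$$\max_u\min_a\Lambda(x')\le\Lambda(x)-2\eta.\tag{3}$$

For every $x\in S_h$, we also have

$$\max_u\min_a\{r+\gamma\Phi(x')\}=W_{j,j+1}(x)+\gamma/j<\Phi(x).\tag{4}$$

*Step 2: the ensemble.* Let $K_1$ be the compact set of states that satisfy $h(x)\ge-j$, $\Lambda(x)\le-\eta$ and (3). Put $K=K_1\cup S_h$ and

$$C(x,a)=\begin{cases}\{u:\Lambda(x')\ge\Lambda(x)-\eta\},&x\in K_1,\\ \{u:\Lambda(x')\ge-\eta,\ r+\gamma\Phi(x')\ge\Phi(x)\},&x\in K\setminus K_1.\end{cases}$$

By (3) and (4), $\bigcap_aC(x,a)=\emptyset$. On $K_1$ we have $\Lambda<0$, so the conditions in the second line imply the condition in the first. The graph of $C$ is therefore the union of two closed sets, given by the first line over $K_1$ and the second line over $S_h$.

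In a control-convex game the sets $C(x,a)$ are convex, and Theorem 1 applies directly. In a general game, apply Theorem 1 with parameter $(x,u)\in K\times\mathcal U$ and control space $\mathbb R^0$. The set assigned to $((x,u),a)$ is $\{0\}$ if $u\in C(x,a)$ and is empty otherwise. In both cases we obtain an ensemble $M_j$ of the required type such that

$$\text{for all }x\in K\text{ and }u\in\mathcal U,\text{ some }i\text{ satisfies }u\notin C(x,\mu_i(x,u)).\tag{5}$$

*Step 3: safety.* Suppose that $\Lambda(x_0)\le-\eta$, and fix any strategy. While $x_t\in K_1$, property (5) provides a member of the ensemble with $\Lambda(x_{t+1})<\Lambda(x_t)-\eta$. Since $\Lambda$ is bounded on $K_1$, there is a first time $T\ge0$ with $x_T\notin K_1$. At that time $\Lambda(x_T)\le\Lambda(x_0)\le-\eta$. Hence either $h(x_T)<-j$ or (3) fails at $x_T$. In the latter case, Step 1 gives $h(x_T)=\Lambda(x_T)$. The resulting trajectory satisfies

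$$G(\tau)\le h(x_T)\le\max\{\Lambda(x_0),-j\}<0.$$

Since $H_j\le-2/j$ implies $\Lambda\le-\eta$, the first and third lines of (2) follow.

*Step 4: performance.* Let a strategy be safe against $M_j$ from $x_0$. By Step 3, every state it can reach has $\Lambda>-\eta$, and so lies in $S_h\setminus K_1$. The member provided by (5) must therefore satisfy

$$r(x_t,u_t,a_t)+\gamma\Phi(x_{t+1})<\Phi(x_t).$$

Since $\Phi$ is bounded on $S_h$, summation gives a trajectory with return at most $\Phi(x_0)$. Unsafe strategies have negative worst-case payoff, and $\Phi\ge0$ on $S_{\rm r}^*$. This proves the second line of (2).

Finally, Proposition 1 shows that the compact sets $\{H_j\ge-2/j\}$ decrease to $S_{\rm r}^*$. They eventually lie in any open neighborhood of $S_{\rm r}^*$ and eventually exclude any given state outside it. Both requirements of Definition 2 now follow from (2) and Proposition 1. ∎

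With a strongly concave reward, the optimal controls converge as well.

**Proposition 5 (recovery of optimal controls).** Let the game be convex, and let $r+\frac\kappa2\|u\|^2$ be concave in $u$ for some $\kappa>0$. Let $M_j$ be the state-feedback ensemble constructed above and let $x\in S_{\rm r}^*$. If two strategies guarantee at least $J^*(x)$ against $M_j$ from $x$, then their first controls $u,v$ satisfy

$$\|u-v\|^2\le\frac8\kappa\big(W_{j,j}(x)+1/j-J^*(x)\big).$$

The right side tends to zero. The bound applies, in particular, to an optimal strategy of the original game and an optimal strategy against $M_j$.

*Proof.* Both strategies are safe against $M_j$. Apply Steps 3 and 4 to their continuations. For each $a=\mu_i(x)$, both controls satisfy $\Lambda(x')>-\eta$ and $r+\gamma\Phi(x')\ge J^*(x)$. By Proposition 2, their midpoint satisfies

$$\Lambda(x')>-\eta,\qquad r+\gamma\Phi(x')\ge J^*(x)+\frac\kappa8\|u-v\|^2$$

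for every $i$. Since $x\in S_h\setminus K_1$, property (5) gives $r+\gamma\Phi(x')<\Phi(x)$ at the midpoint for some $i$. ∎

**Remark 1.** Property (5) says that the graph of $(\mu_1,\dots,\mu_k)$ over $K\times\mathcal U$ avoids a compact set. It therefore survives small uniform perturbations. The ensembles can thus be taken from any network family that approximates continuous maps into $\mathcal A$ uniformly on compact sets.

## 4 Necessity of $n+m+1$ Adversaries

We next show that one adversary fewer can cause an error that no choice of networks removes. The fixed-point step follows the classical argument for one adversary [9], [11]. The construction lets the controller use both the state and the control to reach that fixed point.

**Theorem 3 (failure of $n+m$ adversaries).** Let $n,m\ge1$ and $\gamma\in(0,1)$. There are two convex games with compact state space and scalar disturbance, and an $n$-dimensional box $\mathcal B$ of states, such that the following hold for every continuous ensemble $M$ of size at most $n+m$.

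1. In the first game, $V_h^*\le-1$ everywhere, so $S_{\rm r}^*=\emptyset$. Yet a continuous stationary policy keeps $h\ge1$ forever against $M$ from every state of $\mathcal B$.
2. In the second game, all trajectories are safe, and $J^M-J^*\ge2\gamma^{n+1}/(1-\gamma^{n+1})$ on $\mathcal B$.

*Proof.* Put $N=n+m$, $L=2N+3$, $\mathcal U=[0,1]^m$ and $\mathcal A=[0,N]$. For $z\in[0,1]^N$, set $z_0=0$ and $z_{N+1}=1$. With $b(t)=\max\{0,1-2|t|\}$, define

$$\phi(z,a)=1-2(N+1)\sum_{i=0}^Nb(a-i)(z_{i+1}-z_i).$$

This function is continuous and is affine in $z$. We say that $a$ *tests* $i$ if $b(a-i)>0$. Each disturbance tests at most one index, so $|\phi|\le L$. We need two properties.

(a) For every $z$, some $a$ gives $\phi(z,a)\le-1$. Indeed, the increments $z_{i+1}-z_i$ sum to one, so one of them is at least $1/(N+1)$. Take $a=i$ for that increment.

(b) For any $N$ disturbances, some $z$ gives $\phi=1$ for all of them. Indeed, some index $i$ is untested. Take $z_1=\dots=z_i=0$ and $z_{i+1}=\dots=z_N=1$. All tested increments then vanish.

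The modes are the boxes $[0,1]^l\times[-L,L]^{n-l}$ for $l=0,\dots,n$, translated to be disjoint in $\mathbb R^n$. Write a state as $(l,y)$, with $y$ in the untranslated box. The dynamics are

$$f((l,y),u,a)=\begin{cases}\big(l+1,\ (u_1,y_1,\dots,y_{n-1})\big),&l<n,\\ \big(0,\ (\phi((y,u),a),0,\dots,0)\big),&l=n.\end{cases}$$

Thus the controller fills a shift register for $n$ steps, after which the disturbance acts once. Let $\mathcal B=\{(0,y):y_1\ge1\}$. By (a), an unrestricted adversary can force $y_1\le-1$ at every transition into mode $0$.

Now fix $M$. In mode $n$, its members are continuous functions of $z=(y,u)\in[0,1]^N$. The set-valued map

$$z\mapsto\{\tilde z\in[0,1]^N:\phi(\tilde z,\mu_i(z))\ge1\text{ for all }i\}$$

has closed graph and convex values, which are nonempty by (b). Kakutani's theorem gives $z^\circ=(y^\circ,u^\circ)$ with $\phi(z^\circ,\mu_i(z^\circ))\ge1$ for all $i$.

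Let the policy play $(y^\circ_{n-l},0,\dots,0)$ in mode $l<n$, and $u^\circ$ in mode $n$. It is constant on each mode and hence continuous. From mode $0$, it reaches $(n,y^\circ)$ and then returns to mode $0$ with $y_1\ge1$, whichever member of $M$ acts.

For the first game, take $r=0$, with $h=y_1$ in mode $0$ and $h=1$ elsewhere. The first claim follows.

For the second game, take $h=1$, with $r=L+y_1$ in mode $0$ and $r=0$ elsewhere. At the times $n+1,2(n+1),\dots$, the unrestricted adversary holds the reward to at most $L-1$. The policy above earns at least $L+1$ at those times against $M$. Summing the differences proves the second claim. ∎

**Remark 2.** Theorem 3 also shows that the number in Theorem 1 is optimal, since a smaller number there would carry over to Theorem 2. The first claim covers a single deterministic safety adversary of the form used in DRAC. It does not conflict with the finite-space analysis in [1], where continuity is no restriction.

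**Proposition 6 (remaining entries of the table).** Without continuity, one adversary recovers every game. State-feedback ensembles of size $m+1$ recover every control-convex game, and size $m$ does not suffice. Without convexity, no size depending only on $n$ and $m$ suffices for state feedback.

*Proof.* Steps 3 and 4 of Theorem 2 use only (5). One arbitrary function of $(x,u)$ achieves (5), because $\bigcap_aC(x,a)=\emptyset$. In a control-convex game, Helly's theorem applied separately at each state achieves it with $m+1$ functions of $x$.

For the lower bound, use the first game of Theorem 3 with $N=m$ and $z=u$. Property (a) gives $S_{\rm r}^*=\emptyset$. Property (b) gives $S_{\rm r}^M=S_h$ for every state-feedback ensemble of size $m$.

For the last claim, fix $k$. Take $\mathcal X=[0,1]^n$, $\mathcal U=[0,1]^m$, $\mathcal A=[0,1]$, $r=0$ and

$$x'=(|u_1-a|,0,\dots,0),\qquad h(x)=x_1-\frac1{2k}.$$

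The choice $a=u_1$ shows that $S_{\rm r}^*=\emptyset$. Any $k$ points of $[0,1]$ leave a point at distance at least $1/(2k)$ from all of them. Hence $S_{\rm r}^M=S_h$ for every state-feedback ensemble of size $k$. ∎

## 5 Linear Systems with Additive Disturbances

In Theorem 3 the disturbance multiplies the state and the control. When it enters a linear system additively, the control dimension drops out of the bound. We consider pure safety, $r=0$, for which $J^*=\min\{V_h^*,0\}$.

**Theorem 4 (additive disturbances).** Let $\mathcal X=\mathbb R^n$, $x'=Ax+Bu+Ea$ and $r=0$, and let $h$ be concave. Then continuous state-feedback ensembles of size $n+1$ recover the game. For every $n\ge1$, there is such a game with $m=n$ in which $S_{\rm r}^*=\emptyset$, but $S_{\rm r}^M=S_h\ne\emptyset$ for every state-feedback ensemble of size $n$.

*Proof.* Use $\Lambda$, $\eta$ and $K_1$ from Theorem 2. Since $J^M=J^*=0$ on $S_{\rm r}^*$, only Step 3 is needed. It suffices to obtain (5) on $K_1$.

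Let $Z$ be a box containing $AK_1+B\mathcal U$, and let $\varepsilon>0$. The function $\Lambda$ is finite and concave on $\mathbb R^n$. Hence there are finitely many affine functions $\ell_s\ge\Lambda$ with $\min_s\ell_s\le\Lambda+\varepsilon$ on $Z+E\mathcal A$. Let $a_s$ minimize $\ell_s(Ea)$ over $\mathcal A$, and put

$$c_s(z)=\ell_s(z+Ea_s)=\min_a\ell_s(z+Ea).$$

Apply Proposition 4 to the probability simplex, with $e=1$ and $0<\xi_s<\varepsilon$. Adding a common constant makes the costs positive without changing the minimizers. With $g=\min_s(c_s+\xi_s)$, we obtain $n+1$ maps $\nu_i$ whose values at $z\in Z$ include $a_s$ for every index $s$ attaining $g(z)$. Moreover, $g(z)\le\min_a\Lambda(z+Ea)+2\varepsilon$ on $Z$.

Let $u(x)$ maximize the strictly concave function $g(Ax+Bu)-\varepsilon\|u\|^2$ over $\mathcal U$. The maximizer is unique and $\mathcal U$ is compact, so $u(x)$ is continuous. Put $z(x)=Ax+Bu(x)$ and $\mu_i(x)=\nu_i(z(x))$.

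Fix $x\in K_1$, and let $g_x$ be the minimum of those functions $c_s+\xi_s$ that attain $g$ at $z(x)$. Since $g_x=g$ near $z(x)$, the point $u(x)$ is a local maximizer of $g_x(Ax+Bu)-\varepsilon\|u\|^2$ on $\mathcal U$. By concavity it is a global maximizer. With $\rho=\max_{u\in\mathcal U}\|u\|$, inequality (3) gives, for every $u\in\mathcal U$,

$$\begin{aligned}\min_i\Lambda(Ax+Bu+E\mu_i(x))&\le g_x(Ax+Bu)\le g(z(x))+\varepsilon\rho^2\\&\le\Lambda(x)-2\eta+(2+\rho^2)\varepsilon.\end{aligned}$$

Choosing $\varepsilon<\eta/(2+\rho^2)$ proves (5) on $K_1$.

For the lower bound, identify $\mathbb R^n$ with the vectors in $\mathbb R^{n+1}$ whose coordinates sum to zero. Let $\mathcal U=\mathcal A$ be the probability simplex, translated so that its barycenter is zero. Take

$$x'=u+2a,\qquad h(x)=2-\frac3{n+1}-\max_ix_i.$$

The superlevel sets of $h$ are compact, and $h(0)>0$. In terms of the probability vectors $\hat u,\hat a$ corresponding to $u,a$, we have $h(x')=2-\max_i(\hat u_i+2\hat a_i)$.

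Concentrating $\hat a$ on a coordinate with $\hat u_i>0$ gives $h(x')<0$, so $S_{\rm r}^*=\emptyset$. On the other hand, a probability vector exceeds $1/2$ in at most one coordinate. Given $n$ disturbances, there is thus a coordinate in which none exceeds $1/2$. Concentrating $\hat u$ there gives $h(x')\ge0$ for all of them. Hence $S_{\rm r}^M=S_h$. ∎

## 6 Conclusion

We determined how many deterministic continuous adversaries can replace the disturbance set of a constrained zero-sum Markov game. The worst-case number is $n+m+1$, and one ensemble of this size serves both safety and performance. With one adversary fewer, a game with no safe state can appear to have a full box of them. For the safety of linear systems with additive disturbances, the number is $n+1$.

These results concern what ensembles can represent. They do not bound the size of each network, cover stochastic adversaries, or show that gradient training finds the ensembles constructed here.
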